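# One Zero of the Image Can Destroy Strong Convergence of the Gradient-Projection Algorithm in Nonnegative Deconvolution

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the gradient-projection (projected Landweber) algorithm for periodic deconvolution with exact data under the nonnegativity constraint. We construct a positive real-analytic kernel, arbitrarily close to a Gaussian, and a continuous image with a single zero, for which the iterates started from 0 stay a fixed $L^1$ distance away from the unique solution. One example serves for all relaxation parameters in $(0,1]$ and all step sizes up to a prescribed bound below $2/L$. FISTA also fails to converge in norm on it. In the other direction, with the usual step sizes, gradient projection converges in norm for every convolution kernel if the image lies between two positive constants, or between two positive multiples of a positive power of the distance to one point. Hence a continuous image and all its nonnegative continuous neighbours are recovered in norm, for every admissible kernel and every nonnegative starting point, exactly when the image has no zero. If general compact operators are allowed, norm convergence can fail for every image.**

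***Index Terms*—Deconvolution, FISTA, Gradient Projection Algorithm, Nonnegativity constraint, Projected Landweber method, Strong convergence.**

## I. INTRODUCTION

Throughout, $H$ is the real Hilbert space $L^2(\mathbb T^d)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and the measure has total mass 1. For $t\in\mathbb T^d$, $|t|$ is the distance from $t$ to $0$ in the maximum norm.

*Definition 1.1* The *nonnegative cone* and the *box* are
$$C_+=\{x\in H: x\ge0\},\qquad C_{[0,1]}=\{x\in H:0\le x\le1\}.$$
Elements of $C_+$ are called *images*. We write $P_C$ for the metric projection onto a closed convex set $C$. Thus $P_{C_+}x=\max(x,0)$.

*Definition 1.2* A kernel $h$ is *admissible* if it is continuous and strictly positive, has integral 1, and has no vanishing Fourier coefficient. The periodic Gaussian, $\hat h(\xi)=e^{-c\|\xi\|_2^2}$, is an example. Convolution with an admissible kernel is injective and has norm 1.

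Let $A$ be a linear operator on $H$, scaled so that $\|A\|\le1$. Let $\bar x\in C$ and $b=A\bar x$, and consider the problem
$$\text{minimize }\{f(x)=\tfrac12\|Ax-b\|^2: x\in C\}.\tag{1}$$
Here $\nabla f$ has Lipschitz constant $L=1$. Starting from $x_0\in C$, the relaxed gradient-projection algorithm is
$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_n\nabla f(x_n)\big),\tag{2}$$
where, for a fixed $\kappa\in(0,1]$,
$$0<\beta_n\le1,\qquad 0<\lambda_n\le2-\kappa.\tag{3}$$
For $\beta_n=1$ this is the projected Landweber method. Its accelerated form FISTA [5] takes $\tilde x_1=x_0$, $\tau_0=0$, $\tau_n=\frac12\big(1+\sqrt{1+4\tau_{n-1}^2}\big)$ and
$$x_n=P_C\big(\tilde x_n-\nabla f(\tilde x_n)\big),\qquad \tilde x_{n+1}=x_n+\frac{\tau_n-1}{\tau_{n+1}}(x_n-x_{n-1}).\tag{4}$$

Eicke [11] proved weak convergence of the projected Landweber method, and norm convergence under additional hypotheses. Symmetry is a classical source of norm convergence (Bruck [8]). Bartz et al. [2] proved that (4) converges in norm when $C$ is affine.

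In general, norm convergence fails. Xu [17] deduced this for gradient projection from the example of Hundal [13]. Bauschke and Tung recently gave further examples [3], including one for FISTA [4]. Such failures are the reason for strongly convergent modifications like those of Xu [17], or the scheme of Enyi and Soh [12], which adds a term $\alpha_n(u-x_n)$ to (2).

In those counterexamples, however, the constraint set is a cone built for the purpose. In image restoration the constraint is $C_+$ or $C_{[0,1]}$, the operator is a convolution, and the algorithm is used without modification [6], [14]. To our knowledge, it has remained undecided whether the iterates converge in norm in this setting. The answer determines whether the algorithm is a regularization method in the usual sense.

We show that they need not (Theorem 3.1). We then prove norm convergence for all convolution kernels under a condition on the image alone (Theorem 3.2). Among continuous images, the two results identify the interior of the set on which the algorithm always works (Corollary 3.3). Theorem 3.4 shows that the convolution structure is essential for the positive result.

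Our counterexample attenuates the Fourier coefficients of a given kernel on a sparse set. We do not decide the question for the unperturbed Gaussian, or for smooth images with arbitrary zero sets.

Two ingredients are borrowed. Turning slowly through successive coordinate planes is the mechanism of Baillon [1] and Hundal [13]. Replacing independent angles by rapidly increasing frequencies is a classical device, used for example by Bourgain [7]. The main new step is Lemma 2.7, which imposes a linear inequality on functions spread over the whole torus using only their values near one point.

## II PRELIMINARIES

We write $v_n=x_n-\bar x$ and $x^-=\max(-x,0)$.

*Lemma 2.1 Let $\{x_n\}$ satisfy (2) and (3), and let $\bar x+q\in C$. Then*
$$\|v_{n+1}-q\|^2\le\|v_n-q\|^2-\beta_n\lambda_n\|Av_n\|\big(\kappa\|Av_n\|-2\|Aq\|\big).\tag{5}$$
*If $\sum\beta_n\lambda_n=\infty$, then $Av_n\to0$. If in addition $A$ is injective, then $x_n\rightharpoonup\bar x$.*

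*Proof.* Put $w_n=P_C(x_n-\lambda_nA^*Av_n)$. Since $P_C$ is nonexpansive,
$$\|w_n-\bar x-q\|^2\le\|v_n-q\|^2-\lambda_n(2-\lambda_n)\|Av_n\|^2+2\lambda_n\langle Av_n,Aq\rangle .$$
Convexity of the squared norm gives (5). Taking $q=0$ shows that $\{v_n\}$ is bounded and $\sum\beta_n\lambda_n\|Av_n\|^2<\infty$.

Also $\langle\nabla f(x_n),w_n-x_n\rangle\le-\|w_n-x_n\|^2/\lambda_n$. Hence $f(w_n)\le f(x_n)$, and $\|Av_n\|$ is nonincreasing. The remaining assertions follow. ∎

*Lemma 2.2 (after Beck and Teboulle [5]) Let $\{x_n\}$ satisfy (4), with $\|v_0\|\le1$. Put $\zeta_0=v_0$, $\zeta_n=v_{n-1}+\tau_n(v_n-v_{n-1})$ and*
$$\Psi_n(q)=\tau_n^2\|Av_n\|^2+\|\zeta_n\|^2-2\langle\zeta_n,q\rangle .$$

*(a) If $\bar x+q\in C$ and $m\le n$, then $\Psi_n(q)\le\Psi_m(q)+\tau_n^2\|Aq\|^2$.*

*(b) For $n\ge1$ we have $\|\zeta_n\|\le1$, $\|v_n\|\le1$ and $\|Av_n\|\le1/\tau_n$.*

*(c) If $M<N$, then $v_N$ is within $2\tau_M^2/\tau_N^2$ of a convex combination of $\zeta_{M+1},\dots,\zeta_N$.*

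*Proof.* By [5, Lemma 2.3], every $w\in C$ satisfies
$$2f(x_n)+\|x_n-w\|^2\le2f(w)+\|\tilde x_n-w\|^2.$$
Take $w=(1-1/\tau_n)x_{n-1}+(\bar x+q)/\tau_n$. Then $\tau_n(x_n-w)=\zeta_n-q$ and $\tau_n(\tilde x_n-w)=\zeta_{n-1}-q$. Multiply by $\tau_n^2$, and use convexity of $f$ and $\tau_n^2-\tau_n=\tau_{n-1}^2$. It follows that $\Psi_n(q)-\tau_n^2\|Aq\|^2$ is nonincreasing, which proves (a).

The case $q=0$ and the identity $\tau_n^2v_n-\tau_{n-1}^2v_{n-1}=\tau_n\zeta_n$ give (b) and (c). ∎

*Lemma 2.3 (Fejér–Riesz; see [16, Section 1.2]) Every strictly positive trigonometric polynomial on $\mathbb T$ equals $|P(e^{\mathrm it})|^2$ for a polynomial $P$ with no zero in the closed unit disc.*

*Lemma 2.4 If $G$ is continuous on $\mathbb T^2$, then $\int G(t,nt)\,dt\to\iint G(t,\theta)\,dt\,d\theta$ as $n\to\infty$.*

This is clear for trigonometric polynomials and follows in general by uniform approximation.

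Next we describe a polygon of Hundal's type. Let $e_1,e_2,\dots,s_0,s_1,\dots$ be an orthonormal basis $\mathcal B$ of an auxiliary Hilbert space. List the pairs $(k,i)$ with $k\ge1$ and $0\le i<2^{k+1}$ in lexicographic order, and number them $j=0,1,2,\dots$. We call $k$ the *level* of $j$. Put $\varphi_k=\pi/2^{k+2}$, $r_0=2^{-6}$, $r_{j+1}=r_j/\cos\varphi_k$, and
$$p_j=r_j\big(\cos(i\varphi_k)e_k+\sin(i\varphi_k)e_{k+1}\big),\qquad d_j=p_{j+1}-p_j .$$
With $\sigma_j=2^{-j-23}$, define
$$a_j=d_j+\sigma_j^{-1}s_j,\qquad y_j=p_j+\sum_{j'>j}\sigma_{j'}s_{j'} .\tag{6}$$
Let $\mathcal B_k$ consist of $e_k$ and the $s_j$ with $j$ of level $k$. For such $j$, the vector $a_j$ is supported in the finite set $\mathcal B_k\cup\mathcal B_{k+1}$.

*Lemma 2.5*

*(a) We have $r_j\le1/16$, and the sum of $\|d_j\|$ over any one level is at most $\pi/32$.*

*(b) We have $\langle d_j,p_j\rangle=0$, and $\langle d_j,p_{j'}\rangle\ge0$ for $j'\ge j$.*

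*(c) The coordinates of $y_j$ are nonnegative with sum at most $1/8$, and $\langle a_j,y_{j'}\rangle\ge0$ for all $j,j'$.*

*Proof.* We have $\log(r_j/r_0)\le\sum_k2^{k+1}\varphi_k^2=\pi^2/8<\log4$, and
$$d_j=r_{j+1}\sin\varphi_k\,\big(-\sin(i\varphi_k)e_k+\cos(i\varphi_k)e_{k+1}\big).$$
This gives (a) and (b). The coordinates of $y_j$ sum to at most $\sqrt2/16+2^{-22}$. Finally, $\langle a_j,y_{j'}\rangle$ equals $\langle d_j,p_{j'}\rangle$ if $j'\ge j$, and $\langle d_j,p_{j'}\rangle+1$ otherwise. ∎

*Definition 2.1* An *escape system* for $(C,\bar x)$ consists of closed subspaces $V_0\supset V_1\supset\cdots$ of $H$ with intersection $\{0\}$, vectors $q_j\in V_j$ and $g_j\in V_j^\perp$, and numbers $\eta_j>0$, such that:

(E1) $\bar x+q_j\in C$ and $\|q_j\|\le1$;

(E2) $\langle x-\bar x,\,q_{j+1}-q_j-g_j\rangle\ge-\eta_j$ whenever $x\in C$ and $\|x-\bar x\|\le1$;

(E3) $\sum_j\eta_j\le\varrho^2/100$, where $\varrho=\|q_0\|$.

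We denote by $\Pi_0$ the orthogonal projection onto $V_0^\perp$, and by $\Pi_j$ the one onto $V_{j-1}\ominus V_j$ for $j\ge1$.

*Lemma 2.6 Let an escape system and $\gamma\in(0,1)$ be given. Let $A_0$ be injective, with $\|A_0\|\le1$, and commute with every $\Pi_j$. There are numbers $1=\epsilon_0\ge\gamma\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, depending only on $A_0,\kappa,\gamma$ and the $V_j,g_j,\eta_j$, such that for*
$$A=A_0\sum_{j\ge0}\epsilon_j\Pi_j\tag{7}$$
*and every $x_0\in C$ with $\|v_0\|\le1$, the following hold.*

*(a) Suppose (2) and (3) hold and $\|v_N-q_0\|\le\varrho/2$ for some $N$. Then $\sup_j\langle v_n,q_j\rangle\ge\varrho^2/10$ for every $n\ge N$.*

*(b) Suppose (4) holds, $\|v_1-q_0\|\le\varrho/2$ and $\|Av_1\|\le\varrho/2$. Then $\sup_j\langle v_n,q_j\rangle\ge\varrho^2/10$ for infinitely many $n$.*

*Proof.* Suppose that $\epsilon_0,\dots,\epsilon_j$ have been chosen. They determine $A$ on the reducing subspace $V_j^\perp$, where it is injective. So there is $w\in V_j^\perp$ with $\|g_j-A^*w\|\le\eta_j/2$. Choose $\delta_j\in(0,2^{-j}]$ with $\delta_j\|w\|\le\eta_j/2$. Whatever the later choices, (E2) gives
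$$\bar x+v\in C,\ \ \|v\|\le1,\ \ \|Av\|\le\delta_j\quad\Longrightarrow\quad\langle v,q_{j+1}-q_j\rangle\ge-2\eta_j.\tag{8}$$

Starting with $N_{-1}=1$, choose integers $N_j>M_j>N_{j-1}$ such that
$$\tau_{N_{j-1}}^2/\tau_{M_j}^2\le\eta_j/4,\qquad\tau_{M_j}^2/\tau_{N_j}^2\le\eta_j/4,\qquad1/\tau_{N_j}\le\delta_j .$$
Put $\epsilon_{j+1}=\min\{\epsilon_j,\gamma,\kappa\delta_j/2,\sqrt{\eta_j}/\tau_{N_j}\}$. The resulting $A$ is injective, $\|A\|\le1$, and $\|Aq_j\|\le\epsilon_{j+1}$.

(a) By (5), $\|v_n\|\le1$ for all $n$. Let $\Phi(n,j)=\|v_n\|^2-2\langle v_n,q_j\rangle$, so that $\Phi(N,0)\le-3\varrho^2/4$. Starting at $(N,0)$, move through pairs $(n,j)$ by the following rule.

- If $\|Av_n\|\le\delta_j$, increase $j$ by one. By (8), $\Phi$ grows by at most $4\eta_j$.
- Otherwise increase $n$ by one. By (5) and $\|Aq_j\|\le\kappa\delta_j/2$, $\Phi$ does not grow.

By (E3), $\Phi\le-\varrho^2/2$ at every visited pair, and so $\langle v_n,q_j\rangle\ge\varrho^2/4$ there. In particular $Av_n\ne0$. Since $\delta_j\to0$, the index $n$ cannot stay fixed forever. Thus every $n\ge N$ is visited.

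(b) By Lemma 2.2(b), implication (8) applies to $v_{N_j}$. By Lemma 2.2(c), some $n_j\in(M_j,N_j]$ therefore satisfies $\langle\zeta_{n_j},q_{j+1}-q_j\rangle\ge-3\eta_j$. Hence
$$\Psi_{n_j}(q_{j+1})\le\Psi_{n_j}(q_j)+6\eta_j.$$
Put $n_{-1}=1$. For $n_{j-1}\le n\le n_j$, Lemma 2.2(a) gives $\Psi_n(q_j)\le\Psi_{n_{j-1}}(q_j)+\eta_j$.

Since $\zeta_1=v_1$ and $\tau_1=1$, we have $\Psi_1(q_0)\le-\varrho^2/2$. It follows that $\Psi_n(q_j)\le-\varrho^2/4$, and so $\langle\zeta_n,q_j\rangle\ge\varrho^2/8$, whenever $N_{j-1}<n\le M_j$. A second use of Lemma 2.2(c) gives
$$\langle v_{M_j},q_j\rangle\ge\varrho^2/8-\eta_j/2\ge\varrho^2/10.\qquad∎$$

*Definition 2.2* An *envelope* is a function $\psi(t)=P(e^{\mathrm it})$ on $\mathbb T$, where $P$ is a polynomial with no zero in the closed unit disc, such that $\int|\psi|^2=2$, $|\psi|\le2$ and $\psi(0)>0$.

There are envelopes that are arbitrarily small on $[-\frac14,\frac14]$. To obtain one, take a positive continuous function with integral 2 that is at most 3 everywhere and small on this arc. Apply Lemma 2.3 to one of its Fejér means of high order, and multiply by a constant of modulus one.

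Let $\mathcal P_D$ be the space of functions $\sum_{\xi=0}^Dc_\xi e^{\mathrm i\xi t}$ with complex coefficients, regarded as a real vector space.

*Lemma 2.7 Let $\psi_l\in\mathcal P_{D_l}$, $1\le l\le p$, be envelopes. Let $I\subset\mathbb T$ be a nonempty open arc and let $a=(a(l))\in\mathbb R^p$. There is a finitely supported nonnegative measure $\Gamma$ on $I\times\mathbb T^p$ such that:*

*(a) for every $l$ and every $\phi\in\mathcal P_{D_l}$,*
$$\int\operatorname{Im}\big(\phi(t)e^{\mathrm i\theta_l}\big)\,d\Gamma(t,\theta)=\frac{a(l)}2\operatorname{Re}\int_{\mathbb T}\phi\,\overline{\psi_l};$$

*(b) at each point of the support of $\Gamma$, the vector $\big(\operatorname{Im}(\psi_l(t)e^{\mathrm i\theta_l})\big)_l$ lies on the ray $\mathbb R_+a$.*

*Proof.* Let $Y=\bigoplus_l\mathcal P_{D_l}$ and $Y_0=\bigoplus_l\mathbb R\psi_l$. Each point $(t,\theta)$ defines the functional $(\phi_l)\mapsto\sum_l\operatorname{Im}(\phi_l(t)e^{\mathrm i\theta_l})$ on $Y$.

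Let $\Sigma$ be the set of points of $I\times\mathbb T^p$ at which the vector in (b) is zero. At these points $e^{\mathrm i\theta_l}=\pm|\psi_l(t)|/\psi_l(t)$, with independent signs. The corresponding functionals are
$$(\phi_l)\longmapsto\sum_l\pm|\psi_l(t)|\operatorname{Im}\frac{\phi_l(t)}{\psi_l(t)},\qquad t\in I.\tag{9}$$
This family is closed under negation, so its nonnegative combinations form a linear space.

Suppose that all the functionals (9) vanish at $(\phi_l)$. Then each trigonometric polynomial $\operatorname{Im}(\phi_l\overline{\psi_l})$ vanishes on $I$, and hence on $\mathbb T$. The quotient $\phi_l/\psi_l$ extends holomorphically to a neighbourhood of the closed disc and is real on the circle. It is therefore a real constant.

Thus the common kernel of (9) is $Y_0$. As $Y$ is finite dimensional, every functional that vanishes on $Y_0$ is represented by a finitely supported nonnegative measure on $\Sigma$.

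Fix $t\in I$. No $\psi_l(t)$ is zero, so for small $c>0$ there is $\theta$ with $\operatorname{Im}(\psi_l(t)e^{\mathrm i\theta_l})=c\,a(l)$ for all $l$. The mass $1/c$ at $(t,\theta)$ represents a functional that agrees on $Y_0$ with the one required in (a). Add the measure on $\Sigma$ that represents the difference. ∎

## III MAIN RESULTS

We begin with the counterexample and then turn to the convergence theorem.

*Theorem 3.1 Let $d\ge1$, $\kappa\in(0,1]$ and $\varepsilon>0$, and let $h_0$ be an admissible kernel. There exist an admissible kernel $h$ with*
$$\|h-h_0\|_\infty<\varepsilon,\qquad|\hat h|\le|\hat h_0|,$$
*and a continuous function $\bar x:\mathbb T^d\to[0,1]$ vanishing only at $0$, with the following properties. Let $Ax=h*x$ and $b=A\bar x$. Let $C$ be any closed convex set with $C_{[0,1]}\subset C\subset C_+$, so that $\bar x$ is the unique solution of (1). Let $x_0$ be either $b$ or a constant in $[0,1]$.*

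*(a) For all parameters satisfying (3), the iterates (2) obey $\|x_n-\bar x\|_{L^1}\ge2^{-14}$ for every $n$.*

*(b) The iterates (4) obey $\|x_n-\bar x\|_{L^1}\ge2^{-14}$ for infinitely many $n$.*

By Lemmas 2.1 and 2.2, the iterates (2) with $\sum\beta_n\lambda_n=\infty$, and the iterates (4), converge weakly to $\bar x$. They therefore do not converge in norm. If $h_0$ is a Gaussian, the bound on $\hat h$ makes $h$ real-analytic.

*Proof.* We may assume that $\varepsilon<\min h_0$. Put $\varrho=\|y_0\|\ge2^{-6}$. Choose positive numbers $S$, $\gamma$ and $\ell$, in this order, so that
$$e^{-\kappa S/2}\le\varrho/4,\qquad(2S+7)\gamma\le\varrho/4,\qquad\ell\le\gamma^2.\tag{10}$$
Let $J=[-\ell,\ell]$.

*Step 1: Realizing the vectors $a_j$ by nonnegative functions.* In this step all functions are defined on $\mathbb T$. To each $l\in\mathcal B$ we shall assign an envelope $\psi_l\in\mathcal P_{D_l}$ and a frequency $n_l\ge1$. Put
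$$U_l(t)=\operatorname{Im}\big(\psi_l(t)e^{\mathrm in_lt}\big),\qquad E_l=\{\xi\in\mathbb Z:n_l\le|\xi|\le n_l+D_l\}.$$
Let $W_l$ be the space of real trigonometric polynomials with frequencies in $E_l$. Its elements are the functions $\operatorname{Im}(\phi e^{\mathrm in_lt})$ with $\phi\in\mathcal P_{D_l}$, and
$$\big\langle\operatorname{Im}(\phi e^{\mathrm in_lt}),U_l\big\rangle=\tfrac12\operatorname{Re}\int\phi\,\overline{\psi_l}.\tag{11}$$
Thus $\|U_l\|=1$, $|U_l|\le2$ and $U_l(0)=0$. When the $E_l$ are disjoint, the map $\mathcal Uy=\sum_l\langle y,l\rangle U_l$ is an isometry.

We claim that the choices can be made so that:

(P1) The $E_l$ are disjoint, and $\sum_l\sum_{\xi\in E_l}|\hat h_0(\xi,0,\dots,0)|<\varepsilon$. Moreover, $|U_l|\le1/k$ on $J$ for $l\in\mathcal B_k$.

At the same time we obtain arcs $I_k\subset(0,\ell/(2k))$, numbers $m_k\ge1$ and continuous functions $\nu_j\ge0$ with the following properties, for each $j$ of level $k$.

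(P2) The function $\nu_j$ is supported in $I_k$, and $\int\nu_j\le m_k$.

(P3) Let $l\in\mathcal B_{k'}$. If $k'<k$, then $U_l\ge0$ on $I_k$. If $k'>k+1$, then $|U_l|\le\sigma_j/m_k$ on $J$.

(P4) We have $\int\Delta_j\nu_j\le\sigma_j$, where $\Delta_j(t)$ is the Euclidean distance from $(U_l(t))_{l\in\mathcal B_k\cup\mathcal B_{k+1}}$ to $\mathbb R_+a_j$.

(P5) The projection of $\nu_j$ onto the closed span of the $W_l$ with $l\in\bigcup_{k'\ge k}\mathcal B_{k'}$ is within $\sigma_j$ of $\mathcal Ua_j$.

First choose envelopes for $\mathcal B_1$ that are bounded by 1 on $J$. At the start of round $k=1,2,\dots$, the envelopes are known up to $\mathcal B_k$, and the frequencies up to $\mathcal B_{k-1}$. The round has four parts.

(i) Choose the envelopes for $\mathcal B_{k+1}$ small enough on $J$ for (P1), and for the second part of (P3) at the levels $1,\dots,k-1$. These are finitely many conditions, and the numbers $m_1,\dots,m_{k-1}$ are already known.

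(ii) Each function $U_l$ completed so far has $U_l'(0)>0$, by part (iv) of the earlier rounds. Choose an open arc $I_k\subset(0,\ell/(2k))$ on which all of them are positive.

(iii) For each $j$ of level $k$, apply Lemma 2.7 to $I_k$, $a_j$ and the envelopes of $\mathcal B_k\cup\mathcal B_{k+1}$. Let $m_k$ be 1 plus the largest mass of these measures. Consider the following finite list of test functions of $(t,\theta)$:

- the constant 1;
- the distance from $\big(\operatorname{Im}(\psi_l(t)e^{\mathrm i\theta_l})\big)_l$ to $\mathbb R_+a_j$;
- $\sqrt2\cos(\xi t+\theta_l)$ and $\sqrt2\sin(\xi t+\theta_l)$, for $0\le\xi\le D_l$ and $l\in\mathcal B_k\cup\mathcal B_{k+1}$.

Let $\sigma_j'$ be $\sigma_j/2$ divided by the length of the list. Mollify the measure to a continuous density $\Gamma_j\ge0$ with compact support over $I_k$, changing the integral of each test function by at most $\sigma_j'/2$. At the end of round $k+1$ we shall define
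$$\nu_j(t)=\Gamma_j\big(t,(n_lt)_{l\in\mathcal B_k\cup\mathcal B_{k+1}}\big).$$

(iv) Choose the frequencies $n_l$, $l\in\mathcal B_k$, one at a time. For $j$ of level $k-1$ or $k$, consider the integral of $\Gamma_j$ times a test function. In this integral, substitute $\theta_{l'}=n_{l'}t$ for the frequencies already chosen, and integrate over $t$ and the other angles. By Lemma 2.4, the further substitution $\theta_l=n_lt$ changes the integral arbitrarily little when $n_l$ is large. We can therefore keep the total change, over all substitutions in $\Gamma_j$, below $\sigma_j'/2$.

We also take $n_l$ so large that $E_l$ is disjoint from the earlier sets and
$$U_l'(0)=n_l\psi_l(0)+\operatorname{Im}\psi_l'(0)>0.$$

Finally, $D_l$ is fixed before $n_l$. By the Riemann–Lebesgue lemma, we can make the contribution of $E_l$ to the sum in (P1) as small as we wish. The same holds for the projection onto $W_l$ of each completed $\nu_j$, that is, each one of level at most $k-2$. With summable allowances we obtain (P1). We also ensure that, for each $j$, the norms of all these later projections add up to at most $\sigma_j/2$.

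This completes the construction. Property (P3) holds by (i) and (ii). Each test integral is within $\sigma_j'$ of its value for the measure of Lemma 2.7, which gives (P2) and (P4). After substitution, the sines and cosines in the list form orthonormal bases of the spaces $W_l$. Hence Lemma 2.7(a) and (11) give (P5).

*Step 2: The image.* From now on, regard the functions of Step 1 as functions of the first coordinate of $t\in\mathbb T^d$. If $d>1$, multiply each $\nu_j$ of level $k$ by a continuous nonnegative function of the remaining coordinates, with integral 1 and support within $\ell/(2k)$ of $0$. This changes no inner product with a function of $t_1$. In every dimension, $\nu_j$ is now supported in $\{|t|\le\ell/(2k)\}$.

Put
$$q_j=\mathcal Uy_j,\qquad R=\sup_jq_j^-.$$
By Lemma 2.5(c), each $q_j$ is continuous and $|q_j|\le1/4$. By (P1), the family $\{U_l\}$ is equicontinuous on $J$, and hence so is $\{q_j\}$. Thus $R$ is continuous on $J$, and $R(0)=0$.

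Let $j$ have level $k$. Split the sum defining any $q_{j'}$ into the blocks before $\mathcal B_k$, the blocks $\mathcal B_k\cup\mathcal B_{k+1}$, and the later blocks. By Lemma 2.5(c) and (P3), on $I_k$ these three parts are at least $0$, $-\Delta_j$ and $-\sigma_j/m_k$, respectively. The bounds do not depend on $j'$. Therefore (P2) and (P4) give
$$\langle R,\nu_j\rangle\le2\sigma_j.$$

The supports of the $\nu_j$ shrink to $0$, and each level is finite. So there is a continuous function $\omega:\mathbb T^d\to[0,\frac14]$, vanishing only at $0$, with $\omega\le\sigma_j/m_k$ on the support of each $\nu_j$ of level $k$. Let $\chi(t_1)\in[0,1]$ be continuous, equal to 1 for $|t_1|\le\ell/2$, and zero outside $J$. Define
$$\bar x=(1-\chi)\big(\tfrac12-q_0\big)+\chi\,(R+\omega).$$
This function is continuous, vanishes only at $0$, and satisfies $R\le\bar x\le3/4$. Consequently
$$0\le\bar x+q_j\le1,\qquad\langle\bar x,\nu_j\rangle\le3\sigma_j,\qquad\big\|\bar x+q_0-\tfrac12\big\|\le\gamma.\tag{12}$$
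The last bound holds because $\bar x+q_0=\frac12$ outside a set of measure at most $\gamma^2$.

*Step 3: An escape system.* For $j$ of level $k$, let $V_j$ be the closed span of the $W_l$ with
$$l\in\{e_{k'}:k'\ge k\}\cup\{s_{j'}:j'>j\}.$$
These spaces decrease to $\{0\}$, and $q_j\in V_j$. Put $g_j=P_{V_j}\nu_j-\nu_j$ and $\eta_j=5\sigma_j$. Conditions (E1) and (E3) follow from (12) and $\|q_0\|=\varrho\ge2^{-6}$.

Since $P_{V_j}\mathcal Ua_j=\mathcal Ud_j$, property (P5) gives $\|P_{V_j}\nu_j-\mathcal Ud_j\|\le\sigma_j$. By (6), $y_{j+1}-y_j=d_j-\sigma_{j+1}s_{j+1}$. Hence
$$\|(q_{j+1}-q_j-g_j)-\nu_j\|\le2\sigma_j.\tag{13}$$
For $x\ge0$ we have $\langle x-\bar x,\nu_j\rangle\ge-3\sigma_j$, by (12). Together with (13), this proves (E2) for every set $C$ in the statement.

*Step 4: The kernel.* Let $A_0$ be convolution with $h_0$. Each $\Pi_j$ is the projection onto a symmetric set of frequencies, so it commutes with $A_0$. Let $A$ be given by Lemma 2.6; it does not depend on $C$.

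The Fourier multiplier of $A$ is $\hat h_0$ times an even factor in $(0,1]$. This factor equals 1 outside the sets $E_l\times\{0\}$. By (P1), $A$ is convolution with a continuous real function $h$ satisfying $\|h-h_0\|_\infty<\varepsilon$. Thus $h$ is admissible and $|\hat h|\le|\hat h_0|$.

We have $A1=A^*1=1$ and $\|Aq_0\|\le\gamma$. So (12) gives $\|b-\frac12\|\le2\gamma$.

*Step 5: The starting point.* In all the stated cases $x_0\in C_{[0,1]}$ and $\|v_0\|\le1$. Also $\|x_0-c_0\|\le2\gamma$ for some constant $c_0\in[0,1]$.

Run (2) from $c_0$ with the data $\frac12$ in place of $b$. The iterates are constants $c_n\in[0,1]$ satisfying
$$c_{n+1}-\tfrac12=(1-\beta_n\lambda_n)(c_n-\tfrac12).$$
Put $S_n=\sum_{i<n}\beta_i\lambda_i$. Since $(1-u)^2\le e^{-\kappa u}$ for $0\le u\le2-\kappa$, we get $|c_n-\frac12|\le e^{-\kappa S_n/2}$.

Each step of (2) is nonexpansive, and the change of data alters it by at most $2\gamma\beta_n\lambda_n$. Hence $\|x_n-c_n\|\le2\gamma(1+S_n)$. As long as $S_n\le S+2$, (10) and (12) give
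$$\big\|v_n-q_0-(c_n-\tfrac12)\big\|\le\varrho/4.$$
Since $q_0$ has mean zero, $\langle v_n,q_0\rangle\ge3\varrho^2/4$ for these $n$.

If $S_n$ ever reaches $S$, then at the first such index $N$ we have $S_N\le S+2$ and $\|v_N-q_0\|\le\varrho/2$. Lemma 2.6(a) applies from there on. As $|q_j|\le1/4$, we conclude that for every $n$,
$$\|v_n\|_{L^1}\ge4\sup_j\langle v_n,q_j\rangle\ge\tfrac25\varrho^2\ge2^{-14}.$$

The first step of (4) is a step of (2) with $\beta_0=\lambda_0=1$, for which $c_1=\frac12$. It gives $\|v_1-q_0\|\le5\gamma$ and $\|Av_1\|\le6\gamma$. Lemma 2.6(b) now proves (b). ∎

The zero of $\bar x$ cannot be removed, and it cannot be of power type.

*Theorem 3.2 Let $C=C_+$ and $Ax=h*x$, where $h\in L^1(\mathbb T^d)$ is any real kernel with $\|A\|\le1$. Let $b=A\bar x$, and suppose that for some $c_1,c_2>0$, $\alpha\ge0$ and $t_0\in\mathbb T^d$,*
$$c_1|t-t_0|^\alpha\le\bar x(t)\le c_2|t-t_0|^\alpha\quad\text{almost everywhere}.\tag{14}$$
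*If (3) holds and $\sum\beta_n\lambda_n=\infty$, then for every $x_0\in C_+$ the sequence (2) converges in norm to a solution of (1).*

For $\alpha=0$, condition (14) says only that $\bar x$ lies between two positive constants.

*Proof.* We may take $t_0=0$. Put
$$T_n=I-\lambda_nA^*A,\qquad\mu_n=(\bar x+T_nv_n)^-,\qquad u_n=T_nv_n+\mu_n .$$
Then $v_{n+1}=(1-\beta_n)v_n+\beta_nu_n$. Moreover $u_n\ge-\bar x$, and $\langle\mu_n,u_n\rangle=-\langle\mu_n,\bar x\rangle\le0$. Therefore
$$\|u_n\|^2+2\langle\mu_n,\bar x\rangle\le\|T_nv_n\|^2\le\|v_n\|^2-\kappa\lambda_n\|Av_n\|^2,$$
and so
$$\kappa\beta_n\lambda_n\|Av_n\|^2+2\beta_n\langle\mu_n,\bar x\rangle\le\|v_n\|^2-\|v_{n+1}\|^2.\tag{15}$$

For $0<\rho<1$, let $K$ be the operator of averaging over translations by $[-\rho,\rho]^d$. It is compact and self-adjoint, preserves order, and has norm 1. Its Fourier multiplier is at most $1/4$ where $\|\xi\|_\infty>4/\rho$.

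The quadratic form $Q(v)=\langle v,v-Kv\rangle$ is nonnegative. As $T_n$ is a Fourier multiplier of modulus at most 1, convexity of $Q$ gives
$$Q(v_n)\ge Q(u_n-\mu_n)\ge Q(u_n)-2\langle\mu_n,u_n-Ku_n\rangle\ge Q(u_n)-2\langle\mu_n,K\bar x\rangle.$$
Hence
$$Q(v_{n+1})\le Q(v_n)+2\beta_n\langle\mu_n,K\bar x\rangle.\tag{16}$$

Let $\bar v$ be the weak limit of a subsequence of $\{v_n\}$. By Lemma 2.1, $\bar x+\bar v$ solves (1) and $\|v_n-\bar v\|$ is nonincreasing. It therefore suffices to show that the nonnegative number
$$4\delta:=\lim_n\|v_n\|^2-\|\bar v\|^2$$
is zero. Suppose that $\delta>0$. Then $\|v_n\|^2\ge4\delta$ for all $n$. By compactness of $K$, we also have $\limsup_nQ(v_n)\ge4\delta$ for each $\rho$.

Fix $m$ and put $W=\|v_m\|^2-\lim_n\|v_n\|^2$. For all small $\rho$ we have $Q(v_m)\le\delta$. Let $N>m$ be the first index with $Q(v_N)>2\delta$, and let $M=\sum_{n=m}^{N-1}\beta_n\mu_n\ge0$. By (15) and (16),
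$$2\langle M,\bar x\rangle\le W,\qquad\delta\le2\langle M,K\bar x\rangle.\tag{17}$$

*Case 1: $\alpha=0$.* Here $K\bar x\le(c_2/c_1)\bar x$, so $\delta\le(c_2/c_1)W$. This is impossible for large $m$, since $W\to0$.

*Case 2: $\alpha>0$.* Let $\xi_0$ minimize $|\hat h|$ on $\{\|\xi\|_\infty\le4/\rho\}$, and put $g(t)=\cos(\xi_0\cdot t)$.

For $m\le n<N$ we have $Q(v_n)\le2\delta$. So the frequencies outside this cube contribute at most $8\delta/3$ to $\|v_n\|^2$, and those inside contribute at least $\delta$. Thus $\|Av_n\|^2\ge\delta|\hat h(\xi_0)|^2$. By (15),
$$|\hat h(\xi_0)|^2\sum_{n=m}^{N-1}\beta_n\lambda_n\le\frac W{\kappa\delta}.$$
Now $M=v_N-v_m+\sum_{n=m}^{N-1}\beta_n\lambda_nA^*Av_n$, and $A^*Ag=|\hat h(\xi_0)|^2g$. Hence
$$\langle M,g\rangle\le\|v_0\|\Big(2+\frac W{\kappa\delta}\Big).\tag{18}$$

By (14), $K\bar x(t)\le c_2(|t|+\rho)^\alpha$. Where $|t|\le\rho/(4d)$, this is at most $c_2(2\rho)^\alpha$, and $g\ge1/2$. Elsewhere, both $K\bar x$ and $\rho^\alpha$ are bounded by a constant times $\bar x$. So there is $c_3=c_3(c_1,c_2,\alpha,d)$ such that
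$$K\bar x\le c_3\bar x+2c_2(2\rho)^\alpha g\quad\text{almost everywhere}.$$
Combining this with (17) and (18) yields
$$\delta\le c_3W+4c_2(2\rho)^\alpha\|v_0\|\Big(2+\frac W{\kappa\delta}\Big).$$
Letting $\rho\to0$ and then $m\to\infty$ gives a contradiction. ∎

Call an image $\bar x$ *safe* if the iteration (2), with $C=C_+$, $\beta_n=\lambda_n=1$ and $b=h*\bar x$, converges in norm for every admissible kernel $h$ and every $x_0\in C_+$.

*Corollary 3.3 In the space of continuous nonnegative functions on $\mathbb T^d$ with the uniform metric, the interior of the set of safe images consists exactly of the functions without zeros.*

*Proof.* The functions without zeros form an open set, and they are safe by Theorem 3.2.

Let $x^\circ$ have a zero, which we may place at $0$, and let $\epsilon>0$. The function $w=\max(x^\circ/\epsilon-1,0)$ vanishes near $0$. Carry out the construction of Theorem 3.1 with $\ell$ so small that $w$ vanishes on the support of every $\nu_j$. Then $\langle\bar x+w,\nu_j\rangle\le3\sigma_j$, so Step 3 also gives an escape system for $(C_+,\bar x+w)$.

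By Lemma 2.6(a), with $x_0=\bar x+w+q_0$, and by Lemma 2.1, the image $\bar x+w$ is not safe. By homogeneity, neither is $\epsilon(\bar x+w)$. This function is uniformly within $\epsilon$ of $x^\circ$. ∎

Without translation invariance, even the constant image can defeat the algorithm.

*Theorem 3.4 Let $C=C_+$ and $\kappa\in(0,1]$. For every $\bar x\in C_+$ there exist a compact, injective, self-adjoint operator $A$ with $\|A\|\le1$ and a point $x_0\in C_+$ with the following property. For $b=A\bar x$ and all parameters satisfying (3), the sequence (2) has $\inf_n\|x_n-\bar x\|>0$.*

*Proof.* Take pairwise disjoint sets of positive measure, and let $F_k$ $(k\ge1)$ and $G_i$ $(i\ge0)$ be their indicator functions, normalized in $H$. Choose the sets so small that $\langle G_i,\bar x\rangle\le\sigma_i^2$. Let $\mathcal F$ be the linear isometry with $\mathcal Fe_k=F_k$, and put
$$q_j=\mathcal Fp_j+\sum_{i\le j}\sigma_i\langle d_i,p_j\rangle G_i,\qquad g_j=\mathcal Fd_j-\sigma_j^{-1}G_j,\qquad V_j=\overline{\operatorname{span}}\{q_i:i\ge j\}.$$
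By Lemma 2.5, $q_j\ge0$, $\|q_j\|\le1$ and $\|q_0\|=2^{-6}$. Direct computation gives $g_j\in V_j^\perp$.

If $j$ has level $k$, then $q_j$ involves only $F_k$, $F_{k+1}$ and the $G_i$ of levels $k-1$ and $k$. Hence $\bigcap_jV_j=\{0\}$. Moreover,
$$q_{j+1}-q_j-g_j=\sigma_j^{-1}G_j+\sum_{i\le j}\sigma_i\langle d_i,d_j\rangle G_i.$$
So (E2) holds with $\eta_j=\sigma_j+\sum_{i\le j}\sigma_i|\langle d_i,d_j\rangle|$. For fixed $i$, only two levels of $j\ge i$ contribute. Lemma 2.5(a) therefore gives $\sum\eta_j\le2\sum\sigma_j$, which implies (E3).

Choose an orthonormal basis in the range of each $\Pi_j$. Let $A_0$ be diagonal in the union of these bases, with entries in $(0,1]$ tending to zero. Apply Lemma 2.6(a) with $x_0=\bar x+q_0$ and $N=0$. ∎

## IV APPLICATION

We record two consequences of Theorems 3.1 and 3.2.

### I. REGULARIZATION BY EARLY STOPPING

Let $h$ be admissible, $Ax=h*x$ and $\lambda\in(0,2)$. Given data with $\|b^\delta-A\bar x\|\le\delta$, the nonnegative Landweber method is
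$$x_0^\delta=0,\qquad x_{n+1}^\delta=P_{C_+}\big(x_n^\delta-\lambda A^*(Ax_n^\delta-b^\delta)\big).\tag{19}$$
A stopping rule $n(\delta,b^\delta)$ *regularizes at* $\bar x$ if
$$\lim_{\delta\to0}\ \sup\big\{\|x_{n(\delta,b^\delta)}^\delta-\bar x\|:\|b^\delta-A\bar x\|\le\delta\big\}=0.$$

*Theorem 4.1 Fix $\lambda\in(0,2)$.*

*(a) If $\bar x$ satisfies (14), then for every admissible kernel, every rule $n(\delta)$ with $n(\delta)\to\infty$ and $\delta n(\delta)\to0$ regularizes at $\bar x$.*

*(b) There are a real-analytic admissible kernel and a continuous image with one zero at which no stopping rule regularizes.*

*Proof.* Let $x_n$ be the iterates for exact data. Nonexpansiveness gives $\|x_n^\delta-x_n\|\le n\lambda\delta$. So (a) follows from Theorem 3.2 and the injectivity of $A$.

For (b), apply Theorem 3.1 to a Gaussian, with $\kappa\le2-\lambda$. The choice $b^\delta=A\bar x$ is allowed for every $\delta$, and it gives an error of at least $2^{-14}$ at every index. ∎

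### II. SPLIT FEASIBILITY PROBLEM

The split feasibility problem of Censor and Elfving [10] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne's CQ algorithm [9] is
$$x_{n+1}=P_C\big(x_n-\lambda_nA^*(I-P_Q)Ax_n\big).\tag{20}$$

*Theorem 4.2 Let $C$ be $C_+$ or $C_{[0,1]}$, and let $\kappa\in(0,1]$. There are a convolution operator $A$ with real-analytic admissible kernel and a one-point set $Q$ such that the split feasibility problem has a unique solution and the following holds. If $x_0=0$, $0<\lambda_n\le2-\kappa$ and $\sum\lambda_n=\infty$, then (20) converges weakly to the solution, but no subsequence converges in $L^2$, in $L^1$ or in measure.*

*Proof.* Take $A$, $\bar x$ and $b$ from Theorem 3.1 with $h_0$ Gaussian, and let $Q=\{b\}$. Then (20) is (2) with $\beta_n=1$, and $x_n\rightharpoonup\bar x$ by Lemma 2.1.

The sequence is bounded in $L^2$, hence uniformly integrable. By Vitali's theorem [15], a subsequence that converges in measure converges in $L^1$, and its limit must be $\bar x$. This contradicts Theorem 3.1(a). ∎

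Thus, even for periodic deblurring under the nonnegativity or box constraint, a guarantee of norm convergence for all kernels and images requires a modification of the algorithm, such as those of [12] and [17].
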